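# Time Expanded Flows with Few Buffers: A Threshold at Six

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We begin with two flow problems whose capacities have short descriptions, and then state our result. The models are those of Gyimesi [8]; the continuous one goes back to Anderson, Nash and Philpott [1].

Throughout, $G=(V,E)$ is a directed graph with source $s$ and sink $d$. Parallel and opposite edges are allowed, and traversal times are zero. Each internal vertex $v$ has a constant storage limit $B_v\in\mathbb Q_{\ge0}\cup\{\infty\}$. We call $v$ a **buffer** if $0<B_v<\infty$. All numbers are written in binary.

**Problem 1 (Succinct discrete flow problem)**
We are given an integer $T\ge1$ and, for each edge, a Boolean circuit that computes a capacity $C_e(\tau)\in\mathbb Z_{\ge0}$ from $\tau\in\{0,\dots,T\}$. Let $F_v(\tau)$ be the net inflow of $v$, summed over the times $0,\dots,\tau$. Compute

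$$F^*=\max F_d(T)\tag1$$

subject to

$$0\le F_e(\tau)\le C_e(\tau)\qquad\forall e\in E,\ \forall\tau,\tag2$$

$$0\le F_v(\tau)\le B_v\qquad\forall v\in V\setminus\{s,d\},\ \forall\tau.\tag3$$

**Problem 2 (Affine continuous flow problem)**
We are given rational $T,\varepsilon>0$ and rational affine capacities $C_e(\tau)=\alpha_e+\gamma_e\tau$ that are nonnegative on $[0,T]$. Now $F_v(\tau)$ is the net inflow of $v$, integrated over $[0,\tau]$. Compute the optimum $F^*$ of (1)–(3) up to additive error $\varepsilon$.

Gyimesi points out that the time expanded graph can be exponentially larger than a description of the capacities by a few parameters. He also mentions the limited memory of the drones in his application, and then sets it aside. We connect these two remarks. *How many vertices with limited memory does it take before the flow problem is as hard as simulating an exponentially long computation?*

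The answer is six. Recall the counting hierarchy $\mathrm{CH}=\mathrm{PP}\cup\mathrm{PP}^{\mathrm{PP}}\cup\cdots\subseteq\mathrm{PSPACE}$ [17, 18]. Hardness below is under polynomial time Turing reductions.

**Theorem 1**
The following hold for both problems.

- (a) With at most five buffers, and any number of vertices with limit $0$ or $\infty$, the problem is solvable in polynomial time with an oracle from a fixed level of CH.
- (b) With six buffers the problem is PSPACE-complete. It is hard even if the buffers have limit $1$, all other internal vertices have limit $0$, all capacities are affine, and only edges leaving $s$ vary in time. It is also PSPACE-complete if every internal vertex has limit $1$.
- (c) The problem is #P-hard with no storage at all, and $\mathrm{PP}^{\mathrm{PP}}$-hard with one buffer and no other storage.

So, unless $\mathrm{CH}=\mathrm{PSPACE}$, six is the least number of buffers that makes the problems PSPACE-hard. The lower bounds use exponentially small relative errors, so they are consistent with the approximation algorithm of [8].

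The number has an algebraic explanation. Six buffers can permute five independent pieces of information, with one buffer as a spare. We prove that five buffers can essentially permute only four at a time, and the symmetric group $S_4$ is solvable.

**Earlier work.** For explicitly listed piecewise constant capacities and zero traversal times, the problem is polynomial (Ogier [13], Fleischer [7]). Chawla and Sheridan [6] treat uniform traversal times with unlimited storage. The closest hardness result we know is due to Bläsius, Feilhauer and Westenfelder [3]. They prove weak NP-hardness without storage, using nonzero traversal times, and they build a binary counter inside a minimum cut. Carstensen [5] and Mulmuley [12] constructed parametric minimum cuts with superpolynomially many breakpoints, and Klimm, Lippke and Warode [11] recently derived an NP-hardness result from parametric cuts.

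The role of solvability in bounded width computation is Barrington's discovery [2], carried over to PSPACE in [4, 9]. That theory concerns finite monoids, whereas a buffer can hold exponentially many different amounts. Bridging this gap is the main work in part (a). Our induction on width is in the spirit of Simon's factorization forests [15] and of the rank induction for tropical matrices in [10].

## 2 Time dependent discrete problem

This section proves the upper bounds for Problem 1.

### 2.1 Definitions

**Definition 1.** A function is *CH-computable* if it is computable in polynomial time with an oracle in CH.

These functions are closed under composition. They are also closed under sums, minima and searches over exponentially many indices, and hence under quantifiers. Each such operation raises the level of the oracle by a constant. We need one more known closure property [2, 9].

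**Lemma 1**
Let $\Gamma$ be a fixed finite solvable group. If $j\mapsto g_j\in\Gamma$ is CH-computable, with $j$ in binary, then so is $j\mapsto g_1g_2\cdots g_j$.

*Proof.* Let $A$ be a nontrivial abelian normal subgroup. By induction on $|\Gamma|$, we can compute a representative $r_j$ of the coset $g_1\cdots g_jA$, with $r_0=1$. The elements $r_{i-1}g_ir_i^{-1}$ lie in $A$, so their product over $i\le j$ can be found by counting. This product is $g_1\cdots g_jr_j^{-1}$. □

### 2.2 Time expanded graph

The time expanded graph has a copy of $G$, called a *layer*, for each time. Consecutive copies of an internal vertex $v$ are joined by an edge of capacity $B_v$. The maximum flow – minimum cut theorem gives [8, Section 2]

$$F^*=\min_{X_0,\dots,X_T}\Big(\sum_{\tau=0}^T\ \sum_{\substack{uv\in E\\u\in X_\tau,\ v\notin X_\tau}}C_{uv}(\tau)+\sum_{\tau=1}^T\ \sum_{v\in X_{\tau-1}\setminus X_\tau}B_v\Big),\tag4$$

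where $s\in X_\tau\subseteq V\setminus\{d\}$.

**Theorem 2**
Problem 1 is solvable in polynomial space.

*Proof.* To find the cheapest sequence between two given sets at two given times, try every set at the middle time and recurse. The recursion has depth $O(\log T)$. □

From now on there are exactly five buffers, named $1,\dots,5$; we add isolated ones if necessary. We scale all finite limits and capacities to integers.

In a finite cut, a vertex with $B_v=\infty$ never leaves the source side once it has entered. Fix the entry times of these vertices. We minimize over them at the very end, which preserves CH-computability.

For $X\subseteq[5]$, let $f_\tau(X)$ be the least capacity of a cut of layer $\tau$ that respects these times and has exactly the buffers in $X$ on its source side. This function is submodular and computable in polynomial time. It remains to minimize

$$f_0(X_0)+\sum_{\tau=1}^T\Big(f_\tau(X_\tau)+\sum_{v\in X_{\tau-1}\setminus X_\tau}B_v\Big),\qquad X_\tau\subseteq[5].$$

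We split each transition into five *steps*, the $v$-th of which updates buffer $v$. This gives *positions* $0,\dots,5T$.

**Definition 2.** A *trajectory* $P$ on an interval of positions assigns a *state* $P(p)\subseteq[5]$ to each position, so that in each step only the updated buffer may change. A step costs $B_v$ if $v$ leaves the state. The step ending at $5\tau$ costs an additional $f_\tau(P(5\tau))$.

To break ties, multiply these costs by $25T+1$, and add $|P(p)|$ to the cost of the step ending at $p$. The original optimum between two given states is recovered by integer division.

Write $c(P)$ for the resulting total cost. It is an integer in $[0,R]$, for some $R\ge2$ of polynomial length. Pointwise unions and intersections of trajectories are trajectories, and

$$c(P\cap Q)+c(P\cup Q)\le c(P)+c(Q).\tag5$$

**Definition 3.** A *geodesic* is a cheapest trajectory between its two end states.

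Restrictions of geodesics are geodesics. The next lemma is standard monotonicity [16].

**Lemma 2**
A geodesic is determined by its end states. If $P,Q$ are geodesics on the same interval and $P\subseteq Q$ at both ends, then $P\subseteq Q$ everywhere.

*Proof.* Before tie-breaking, the cheapest trajectories with given ends are closed under intersection, by submodularity. The smallest of them is the only cheapest one afterwards.

For the second claim, $P\cap Q$ has the ends of $P$, and $P\cup Q$ has the ends of $Q$. By (5) both are geodesics, so $P\cap Q=P$. □

For multiples of five $a<b$, let $M_{ab}$ be the $32\times32$ matrix of geodesic costs on $[a,b]$. Its entries are finite, and $M_{ab}$ is the $(\min,+)$ product of $M_{at}$ and $M_{tb}$.

Let $U(a,t,b)$ be the set of states taken at $t$ by the geodesics on $[a,b]$. It is nonempty, it can be read off from $M_{at}$ and $M_{tb}$, and it can only shrink when $[a,b]$ grows.

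### 2.3 Five buffers

**Theorem 3**
The matrix $M_{0,5T}$ is CH-computable. Hence so is $F^*$ in Problem 1 with at most five buffers.

The idea is to reduce the number of relevant states from 32 to 0, one at a time. Where no state can be dropped, geodesics follow permutations of the states, and these permutations form a solvable group.

**Definition 4.** A *$w$-partition* is a set of multiples of five, called *junctions*, that contains $0$ and $5T$ and has the properties below. The intervals between consecutive junctions are its *blocks*.

- The set of junctions and the matrices $M$ of the blocks are CH-computable, uniformly in the instance.
- For each interior junction $t$, with neighbours $t^-$ and $t^+$, the set $\mathcal A_t=U(t^-,t,t^+)$ has at most $w$ elements.

All multiples of five together form a 32-partition. A 0-partition has a single block, so it gives the theorem. We fix a $w$-partition with $w\ge1$ and construct a $(w-1)$-partition.

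**Definition 5.** An interval $[a,b]$ between junctions is *wide* if $|U(a,t,b)|=w$ for all junctions $a<t<b$.

A single block is wide, and subintervals of wide intervals are wide.

Consider the $32^2$ geodesics on a wide interval $[a,b]$. By Lemma 2, for any two of them the positions with $P(p)\subseteq Q(p)$ form an interval. Discard the first and last block of $[a,b]$, and every block in which one of these inclusion relations changes. This discards $O(1)$ blocks. Call the maximal runs of remaining blocks *stretches*.

On a stretch, two of the geodesics either coincide or differ at every position. Their restrictions therefore form a family $\mathcal G$ of exactly $w$ geodesics, and

$$\{P(t):P\in\mathcal G\}=\mathcal A_t$$

at every junction $t$ of the stretch. The inclusion order on $\mathcal G$ can be read off at any single position. It has a least element, which comes from the geodesic with empty end states.

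For a block $[t,t']$ between interior junctions with $|\mathcal A_t|=|\mathcal A_{t'}|$, let $\pi:\mathcal A_t\to\mathcal A_{t'}$ be the lexicographically first bijection that minimizes $\sum_XM_{tt'}(X,\pi(X))$. We first show that this local rule follows the geodesics.

**Lemma 3**
In all but $O(1)$ blocks $[t,t']$ of a stretch, $\pi(P(t))=P(t')$ for every $P\in\mathcal G$.

*Proof.* View $\pi$ as a permutation of $\mathcal G$. If it is not the identity, it has a cycle $(P_1,\dots,P_k)$ with $k\ge2$. By minimality, with indices modulo $k$,

$$\sum_iM_{tt'}(P_i(t),P_{i+1}(t'))\le\sum_iM_{tt'}(P_i(t),P_i(t')).\tag6$$

Suppose that the same cycle occurs in $k$ blocks. Let $Q_i$ start on $P_i$. In each of these blocks it moves to the next member of the cycle along a geodesic, and elsewhere it follows its current member.

Then $Q_i$ has the same ends as $P_i$ but differs from it, so $c(Q_i)>c(P_i)$. In every other block the $Q_i$ are a rearrangement of the $P_i$. Hence (6) gives $\sum_ic(Q_i)\le\sum_ic(P_i)$, a contradiction.

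So each of the boundedly many cycles occurs boundedly often. □

The next lemma is the heart of the proof. Call a position $p$ *good* if, for every $H\in\mathcal G$ and every upper cover $D$ of $H$, the set $D(p)$ has an element that lies neither in $H(p)$ nor in the state of any other upper cover of $H$.

**Lemma 4**
In all but $O(\log R)$ blocks of a stretch, every position is good.

*Proof.* Fix $H$ and $D$, and let $P_1,\dots,P_m$ be the other upper covers of $H$. We may assume $1\le m<32$. Let $p_1<\dots<p_q$ be positions with

$$D(p_i)\subseteq P_1(p_i)\cup\dots\cup P_m(p_i).\tag7$$

We choose them outside the first and last block of the stretch, with at least three junctions strictly between any two. This thinning loses only a constant factor and $O(1)$ blocks, so it suffices to prove $q=O(\log R)$.

A *detour* is a trajectory $Y$ on the stretch with the same ends as $H$. Its *excess* is $\mu(Y)=c(Y)-c(H)\ge0$. For detours $Y,Y'$, and for $P\in\mathcal G$ with $P\supseteq H$, inequality (5) gives

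$$\mu(Y\cup Y')\le\mu(Y)+\mu(Y'),\qquad\mu(Y\cap P)\le\mu(Y).\tag8$$

The first bound uses $\mu(Y\cap Y')\ge0$, and the second uses $c(Y\cup P)\ge c(P)$.

Let $\eta_i$ be the least excess of a detour with $Y(p_i)\supseteq D(p_i)$. Such a detour exists and differs from $H$, so $1\le\eta_i\le R$. We claim that for $l<l'$,

$$\sum_{l<i<l'}\eta_i\le m(\eta_l+\eta_{l'}).\tag9$$

- *One long detour.* Take the union of optimal detours for $l$ and $l'$, and intersect it with $D$. The result agrees with $D$ at $p_l$ and $p_{l'}$. Replace its part between these positions by the geodesic $D$. By (8), we obtain a detour $Y$ with $\mu(Y)\le\eta_l+\eta_{l'}$ that equals $D$ on $[p_l,p_{l'}]$.

- *Cutting it into short ones.* Fix $j$. The detour $Y\cap P_j$ has excess at most $\mu(Y)$ and equals $D\cap P_j$ on $[p_l,p_{l'}]$. For each $l\le i<l'$, choose consecutive junctions $t^-<t<t^+$ strictly between $p_i$ and $p_{i+1}$. Replace the part on $[t^-,t^+]$ by the geodesic with the same ends.

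  The new state at $t$ belongs to $\mathcal A_t$. By Lemma 2 it lies between $H(t)$ and $D(t)\cap P_j(t)$. Since $D$ and $P_j$ are different upper covers of $H$, it equals $H(t)$.

  Cut the detour at these junctions $t$, and extend each piece by $H$. The excesses of the pieces are nonnegative and sum to at most $\mu(Y)$. In particular, we get detours $Z_{ij}$ for $l<i<l'$ with
  $$Z_{ij}(p_i)=D(p_i)\cap P_j(p_i),\qquad\sum_i\mu(Z_{ij})\le\mu(Y).$$

- *Reassembling.* By (7), the detour $\bigcup_jZ_{ij}$ has state $D(p_i)$ at $p_i$. So (8) gives $\eta_i\le\sum_j\mu(Z_{ij})$. Summing over $i$ proves (9).

Now suppose that $k\ge2$ of the numbers $\eta_i$ lie in one range $[2^h,2^{h+1})$. Applying (9) to the first and last of them gives $(k-2)2^h<4m2^h$. Therefore $q\le(4m+2)(1+\log_2R)$. □

**Lemma 5**
There is a CH-computable matrix $\widehat M_{ab}$, defined for all junctions $a<b$, that equals $M_{ab}$ whenever $[a,b]$ is wide.

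*Proof.* Call a bijection between two families of subsets of $[5]$ *admissible* if it is an order isomorphism and, whenever either family contains all five singletons, it fixes each of them. Admissible maps are closed under composition and inversion.

Call a run of blocks *regular* if the following three conditions hold:

1. its junctions are interior and have $|\mathcal A_t|=w$;
2. its maps $\pi$ are admissible;
3. at its first junction, the admissible permutations of $\mathcal A_t$ form a solvable group.

Regularity is CH-decidable.

- *Following a regular run.* Identify each $\mathcal A_t$ with the first one by the lexicographically first admissible bijection. The maps $\pi$ become elements of one of finitely many solvable groups. By Lemma 1, we can compute the image of a given initial state at every junction. Summing entries of the block matrices then gives the cost of the trajectory that follows the maps $\pi$.

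- *A wide interval consists of few regular runs.* From each stretch, discard also the blocks excluded by Lemmas 3 and 4. In total, at most $K\log_2R$ blocks are discarded, for an absolute constant $K$. We show that the remaining runs are regular. Condition 1 is clear.

  At a good position, the upper covers of $H$ have distinct private elements. So $H$ has at most five upper covers, and it has five only if its state is empty and theirs are the five singletons. In that case the five covers are singletons at every position of the block. A step changes at most one element, so each of these singletons stays constant. Together with Lemma 3, this proves condition 2.

  For condition 3, list $\mathcal A_t$ as $A_1,\dots,A_w$ in an order that extends inclusion. Let $\Gamma_i$ be the group of admissible permutations that fix each upper cover of $A_1,\dots,A_i$. The group $\Gamma_{i-1}$ fixes $A_i$, since $A_i$ is either the least element or an upper cover of an earlier one. So $\Gamma_{i-1}$ acts on the upper covers of $A_i$, with kernel $\Gamma_i$. Either there are at most four covers, or they are the five singletons and the action is trivial. Thus $\Gamma_{i-1}/\Gamma_i$ embeds in $S_4$. Since $\Gamma_w$ is trivial, $\Gamma_0$ is solvable.

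- *The algorithm.* A *certificate* divides $[a,b]$ at junctions into at most $2K\log_2R+1$ pieces, and specifies states at the ends of the pieces. Each piece must be a single block, or a regular run whose maps $\pi$ carry the first specified state to the second.

  A certificate has polynomial length. Its validity and the cost of its trajectory are CH-computable. Let $\widehat M_{ab}(X,Y)$ be the least cost of a valid certificate from $X$ to $Y$, or $\infty$ if there is none. This is never less than $M_{ab}(X,Y)$. If $[a,b]$ is wide, the geodesic itself has a valid certificate, by the previous item and Lemma 3. □

*Proof of Theorem 3.* First we decide wideness. For junctions $a'<t<b'$, let $\widehat U(a',t,b')$ be the set obtained from $\widehat M_{a't}$ and $\widehat M_{tb'}$ by the rule that gives $U$, with ties broken lexicographically.

If $[a,b]$ is wide, then $|\widehat U|=w$ for all triples in it. If it is not wide, take a minimal subinterval $[a',b']$ that is not wide, and a junction $t$ with $|U(a',t,b')|<w$. Both $[a',t]$ and $[t,b']$ are wide, so $\widehat U=U$ for this triple. Hence wideness is CH-decidable.

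Number the blocks. An interval is *dyadic* if it consists of the blocks $k2^h+1,\dots,(k+1)2^h$ for some $k,h\ge0$. It is *critical* if it is not wide but both of its halves are. Distinct critical intervals share no block, and every dyadic interval that is not wide contains a critical one.

In each critical interval $[a,b]$, select the first junction $t$ with $|U(a,t,b)|<w$. We can find it by Lemma 5, because $[a,t]$ and $[t,b]$ each consist of at most two wide intervals. The new junctions are the selected ones, together with $0$ and $5T$.

The new neighbours of a selected junction lie outside the interior of its critical interval. So its new set $\mathcal A_t$ has at most $w-1$ elements.

A new block contains no critical interval. It is therefore a union of $O(\log(T+1))$ wide dyadic intervals, and its matrix is the product of their matrices. This gives a $(w-1)$-partition. After 32 rounds we obtain $M_{0,5T}$, with an oracle from a fixed level of CH. □

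## 3 Continuous flow problem

This section transfers the upper bounds to Problem 2 and proves the lower bounds.

### 3.1 Approximation algorithm

Put $\Delta=T/n$. As in [8], let $G_2(n)$ be the value of the discrete problem with layers $0,\dots,n-1$ and capacities

$$K_e(i)=\int_{i\Delta}^{(i+1)\Delta}C_e(x)\,dx.$$

Unlike [8], we keep the storage limits. Let $C_{\max}$ be the largest capacity.

**Lemma 6**
For affine capacities, $0\le G_2(n)-F^*\le|E|\,C_{\max}\Delta$. If the capacities are constant on each of the $n$ intervals, then $G_2(n)=F^*$.

*Proof.* Integrating a continuous flow over the intervals gives a discrete flow of the same value.

Conversely, lower each $K_e(i)$ to $\Delta$ times the infimum of $C_e$ on its interval. In the affine case the total decrease is at most $|E|C_{\max}\Delta$, and in the constant case it is zero. By (4), the discrete optimum drops by no more than this.

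Spread an optimal flow for the lowered capacities uniformly over each interval. The stored amounts are then affine on each interval, so (3) holds at all times. □

Take $n\ge|E|C_{\max}T/\varepsilon$, written in binary, and clear denominators. This reduces Problem 2 to Problem 1 with affine capacities. The buffers and the set of time-varying edges stay the same. So Theorems 2 and 3 apply to Problem 2, and it suffices to prove the lower bounds for Problem 2.

Clearing denominators multiplies the limits by a common factor. To keep the limits equal to $1$ in the discrete version of Theorem 1(b), we leave the affine coefficients rational; this is the same instance up to scaling.

### 3.2 Switched networks

**Definition 6.** A *switched network* has an integer time limit $T$, constant storage limits, and two kinds of edges. An ordinary edge has capacity $1$. A *switched* edge has the form $sv$ or $vd$ and capacity $\phi_e(\lfloor\tau\rfloor)\in\{0,1\}$, where $\phi_e$ is given by a Boolean circuit.

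Affine capacities can imitate these switches without any additional buffer.

**Theorem 4**
Given a switched network $\mathcal H$, a rational $\varepsilon>0$ and $\beta\in\{0,1\}$, we can construct in polynomial time two networks $\mathcal N,\mathcal Z$ with affine capacities such that

$$|F^*(\mathcal N)-F^*(\mathcal Z)-F^*(\mathcal H)|\le\varepsilon.$$

The internal vertices of $\mathcal Z$ have limit $\beta$. Those of $\mathcal N$ are the internal vertices of $\mathcal H$ and $\mathcal Z$, with unchanged limits. Only edges leaving $s$ vary in time.

*Proof.* Let $q$ be the number of switched edges. Choose $\delta\le1/2$ such that $1/\delta$ is an integer and $3q\delta T\le\varepsilon$. Call a time *safe* if its distance from the integers is at least $\delta$.

- *Threshold gates.* At a safe time, the binary digits $x_j$ of $\lfloor\tau\rfloor$ and their negations $\bar x_j$ satisfy
  $$x_j=\Big[\tau-2^j-\sum_{h>j}2^h(1-\bar x_h)>0\Big],\qquad \bar x_j=\Big[2^j+\sum_{h>j}2^hx_h-\tau>0\Big].$$
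  By De Morgan's laws, every circuit gate and its negation can then be computed with the gates $[y+y'-\frac32>0]$ and $[y+y'-\frac12>0]$.

  We obtain bits $z_1,\dots,z_N$ that include every $\phi_e$ and its negation. They satisfy $z_i=[L_i(\tau,z)>0]$, where $L_i$ is an affine function of $\tau$ plus a nonnegative combination of $z_1,\dots,z_{i-1}$. Let $z^*(\tau)$ denote their correct values. At safe times, $|L_i(\tau,z^*)|\ge\delta$.

- *The network $\mathcal Z$.* Let $\Lambda$ bound all $|L_i|$ on $[0,T]\times\{0,1\}^N$. Put
  $$\Theta=\frac{N2^N+2qT}{\delta T},\qquad W_i=\frac1\delta\Big(\Theta+2\Lambda\sum_{j>i}W_j\Big),\qquad E_\tau(z)=-\sum_iW_iz_iL_i(\tau,z).$$
  These numbers have polynomial length.

  Let $\tau$ be safe, and suppose that $z$ first differs from $z^*$ at index $i$. The earlier terms of $E_\tau$ agree, the $i$-th is larger by at least $W_i\delta$, and each later one changes by at most $2\Lambda W_j$. Hence
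  $$E_\tau(z)\ge E_\tau(z^*)+\Theta.\tag{10}$$

  We realize $E_\tau$ as a cut function in the usual way [14]. Each bit is a vertex, with value $1$ meaning the source side. Since $-z_iz_j=z_j(1-z_i)-z_j$, each product gives an edge of constant nonnegative capacity. The remaining terms are $h_i(\tau)z_i$ with $h_i$ affine. For these, add an edge $z_id$ of large constant capacity $A$ and an edge $sz_i$ of capacity $A-h_i(\tau)$. The cut capacity at time $\tau$ is then $E_\tau(z)$ plus a quantity independent of $z$.

- *The network $\mathcal N$.* Join $\mathcal H$ and $\mathcal Z$ at $s$ and $d$. Replace each switched edge $e=sv$ by a unit edge from the vertex computing $\phi_e$ to $v$. Replace each switched edge $e=vd$ by a unit edge from $v$ to the vertex computing the negation of $\phi_e$. When $z=z^*$, these edges contribute to a cut exactly what the switched edges did.

- *Comparing cuts.* Use $n$ layers, where $n$ is a multiple of $T/\delta$. Call a layer safe if its whole interval is safe. A cut of $\mathcal N$ is a pair $(X,Z)$ of cuts of $\mathcal H$ and $\mathcal Z$. Let $\lambda(Z)$ be the total length of the safe layers in which $Z$ differs from $z^*$. Then
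  $$|\mathrm{cap}_{\mathcal N}(X,Z)-\mathrm{cap}_{\mathcal H}(X)-\mathrm{cap}_{\mathcal Z}(Z)|\le q\min\{T,\ 2\delta T+\lambda(Z)\}.\tag{11}$$

  In each layer of $\mathcal Z$, choose the lexicographically first minimum cut. The cut capacities are affine in time, so each vector $z$ is chosen on an interval of layers. This sequence therefore changes fewer than $2^N$ times and pays at most $N2^N$ for storage edges. By (10), every cut $Z$ satisfies
  $$\mathrm{cap}_{\mathcal Z}(Z)\ge\min\mathrm{cap}_{\mathcal Z}-N2^N+\Theta\lambda(Z).$$
  So every $Z$ within $2qT$ of the minimum has $\lambda(Z)\le\delta T$.

  This covers the minimum cuts of $\mathcal Z$. By the bound $qT$ in (11), it also covers the $Z$-part of any minimum cut of $\mathcal N$. Applying (11) to both shows that the minimum cut of $\mathcal N$ is within $3q\delta T$ of the sum of the minimum cuts of $\mathcal H$ and $\mathcal Z$. Let $n\to\infty$ and use Lemma 6. □

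### 3.3 Six buffers

We use the following theorem of Cai and Furst [4], which builds on [2]. For every language $L\in\mathrm{PSPACE}$ there are a polynomial $p$ and a polynomial time algorithm with the following property. Given $x$ and $0\le j<2^{p(|x|)}$, the algorithm outputs a map $g_{x,j}:[5]\to[5]$. The composition of these maps, in order of increasing $j$, fixes $1$ if and only if $x\in L$.

*Proof of Theorem 1.* Part (a) and membership in PSPACE follow from Theorems 2 and 3 and Lemma 6. We turn to the lower bounds.

- *Moves.* For distinct $u,v\in[6]$, the *move* $u\to v$ sends $u$ to $v$ and fixes everything else. A transposition of $u,v\in[5]$ is carried out by the moves $u\to6$, $v\to u$, $6\to v$. Transpositions and moves generate all maps $[5]\to[5]$.

  Padding with the move $6\to1$, we expand each $g_{x,j}$ into the same constant number of moves. We get moves numbered $0,\dots,m-1$, each computable from its number in polynomial time. Their composition fixes $1$ exactly when $x\in L$.

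- *Live vertices.* Take buffers $1,\dots,6$ with limit $1$. For each move $u\to v$, add a vertex $y_{uv}$ with limit $\beta$ and unit edges $u\to y_{uv}\to v$. Let $T=2m+1$, and expand the network into layers $0,\dots,2m$ of unit length. After deleting edges of capacity zero, all edges have capacity $1$.

  If move $r$ is $u\to v$, call the following vertices *live*:

  - in layer $2r$, all buffers and $y_{uv}$;
  - in layer $2r+1$, all buffers except $u$.

  In the last layer the live vertices are the buffers. A path through live vertices has to perform each move. So such a path from $(1,0)$ to $(1,2m)$ exists exactly when $x\in L$.

- *Reversing edges.* For cut indicators $\xi,\zeta\in\{0,1\}$,
  $$\xi(1-\zeta)+(1-\xi)+\zeta=1+\zeta(1-\xi).$$
  Thus adding unit edges from $s$ to the tail of an edge, and from its head to $d$, has the same effect on every cut as reversing the edge and adding $1$.

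  Do this for every edge that goes from a live vertex to a vertex that is not live. The added edges are provided by constantly many switched edges, whose circuits have polynomial size. After the reversals, no edge leaves the set of live vertices.

  Let $\mathcal H_0$ be this network with one more switched edge, from $s$ to buffer $1$, open only in layer $0$. Let $\mathcal H_1$ also have a switched edge from buffer $1$ to $d$, open only in the last layer. If $J$ edges were reversed, then (4) and Lemma 6 give
  $$F^*(\mathcal H_0)=J,\qquad F^*(\mathcal H_1)=J+[x\in L].$$

  Apply Theorem 4 to both networks with $\varepsilon=1/20$. Four calls to Problem 2 with the same accuracy determine $F^*(\mathcal H_1)-F^*(\mathcal H_0)$ up to $6/20$, and so decide whether $x\in L$. The choices $\beta=0$ and $\beta=1$ give the two claims of part (b).

- *No storage.* Take a path $s\to v\to d$ with $B_v=0$. Switch its first edge by a formula $\phi$ in $k$ variables, and let $T=2^k$. Then $F^*$ is the number of satisfying assignments of $\phi$. Theorem 4 with $\beta=0$ gives #P-hardness.

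- *One buffer.* For a formula $\phi(x,y)$, let $c_x$ be the number of $y$ that satisfy it. Deciding whether $c_x\ge B$ for a majority of all $x$, with $B$ part of the input, is $\mathrm{PP}^{\mathrm{PP}}$-complete [17, 18].

  Use the same path with $B_v=B$. Read the binary digits of $\lfloor\tau\rfloor$ as $(x,b,y)$, where $b$ is a single bit. Open $sv$ when $b=0$ and $\phi(x,y)$ holds, and open $vd$ when $b=1$. Then $F^*=\sum_x\min(c_x,B)$.

  Subtracting the value for the limit $B-1$ counts the $x$ with $c_x\ge B$. Theorem 4 with $\beta=0$ completes part (c). □

We have not determined the exact level of CH for one to five buffers. We also prove no lower bound for networks in which every vertex has unlimited storage.
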